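# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR QUASI-VARIATIONAL INCLUSION AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Lou asserted that an anchored forward-backward iteration in a Hilbert space converges to the projection of the anchor $u$ onto the set $\mathcal F$ of common solutions of an inclusion $0\in Ax+Bx$ and a fixed point problem. We show that this assertion is false in general, and we give a short proof of a corrected theorem. Under their hypotheses, if the step sizes tend to $\lambda$, the limit is the projection of $u+\lambda w$, where $w$ is the constant value of $A$ on $\mathcal F$. For given operators, their conclusion holds for all anchors and admissible parameters exactly when $\langle w,\cdot\rangle$ is constant on $\mathcal F$. It holds with no additional hypothesis once the resolvent parameter $\lambda_n$ is replaced by $(1-\alpha_n)\lambda_n$. The proof consists of one recursive inequality and one weak compactness argument.

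**Keywords:** nonexpansive mapping; maximal monotone operator; inverse strongly monotone mapping; Halpern iteration; fixed point.

**AMS Subject Classification:** 47H05, 47H09, 47J25.

## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The mapping $A:C\to H$ is $\alpha$-inverse strongly monotone, $B$ is a maximal monotone operator on $H$ with domain in $C$ and resolvents $J_r=(I+rB)^{-1}$, and $S:C\to C$ is nonexpansive. We look for a point $z$ with

$$0\in Az+Bz\quad\text{and}\quad Sz=z. \tag{1.1}$$

The set $\mathcal F$ of such points is assumed to be nonempty. Variational inequalities and equilibrium problems lead to special cases of (1.1); see Section 4.

Following Takahashi, Takahashi and Toyoda [2] and Liou [3], Wang and Lou [1] studied the Halpern-type iteration

$$x_{n+1}=\beta_nx_n+(1-\beta_n)SJ_{\lambda_n}\big(\alpha_nu+(1-\alpha_n)(x_n-\lambda_nAx_n)\big), \tag{1.2}$$

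where $u,x_0\in C$ and $\alpha_n,\beta_n\in(0,1)$. We call the parameters *admissible* if they satisfy the conditions of [1]:

(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(ii) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(iii) $\lambda_n\in[a,b]\subset(0,2\alpha)$ and $\lambda_{n+1}-\lambda_n\to0$.

(The upper limit in (ii) is misprinted as a lower limit in [1]; see Remark 3.2.) Theorem 3.1 of [1] asserts that $x_n\to P_{\mathcal F}u$ strongly.

**That theorem is false as stated, so it cannot be proved in full.** Already on the real line, the sequence may converge to a different point or diverge (Example 3.4). We prove the following instead, with $w$ denoting the constant value of $A$ on $\mathcal F$.

(a) For admissible parameters, (1.2) converges to $P_{\mathcal F}(u+\lambda w)$ provided this point is the same for all cluster points $\lambda$ of $\{\lambda_n\}$. This determines exactly the data for which the assertion of [1] holds for all admissible parameters (Corollary 3.3).

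(b) If $J_{\lambda_n}$ is replaced by $J_{(1-\alpha_n)\lambda_n}$, the conclusion of [1] holds under the hypotheses of [1] alone.

Neither result needs the condition $\lambda_{n+1}-\lambda_n\to0$.

Two methods of proof are common for such iterations. The first compares consecutive iterates to show that the residuals vanish, and then applies Xu's lemma [5]. It is used in [1], through the resolvent identity and Suzuki's lemma [4], and in a different form by Boţ and Meier [6]. The second avoids conditions on consecutive parameters by separating cases according to the monotonicity of the distance to the limit. It rests on Maingé's lemma [7]. See Aoyama, Kimura and Kohsaka [8, Theorem 4.1], and see [9] and [10, Lemma 3.1] for scalar lemmas that serve the same purpose. Both methods begin by proving boundedness.

Our proof has no preliminary boundedness step, no comparison of consecutive iterates and no case distinction on monotonicity, and it quotes no lemma on real sequences. We collect the negative terms of the basic estimate into one quantity,

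$$E_n\approx(\text{distance to the anchor})^2+(\text{residuals})^2/\alpha_n .$$

This is a penalty function for the problem of projecting the anchor onto $\mathcal F$. Along any subsequence on which it is bounded, it supplies both weak compactness and vanishing residuals. Weak lower semicontinuity of the norm then finishes the argument.

The ingredients have precedents. Keeping the squared distance to the anchor is usual for Halpern's iteration in CAT(0) spaces; see Saejung [11]. We recall the device of dividing the residuals by $\alpha_n$ from work on split problems, such as [12]. The lower semicontinuity argument is the classical one for penalty methods, and the last lines of the proof are the elementary case of Xu's lemma. The simplification comes from combining these so that the other steps become unnecessary.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A mapping $M:C\to H$ is *$\kappa$-inverse strongly monotone*, where $\kappa>0$, if

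$$\langle Mx-My,x-y\rangle\ge\kappa\|Mx-My\|^2\qquad(x,y\in C).$$

Expanding the square in $\|(x-y)-(Mx-My)\|^2\le\|x-y\|^2$ with $M=I-S$ shows that $I-S$ is $\frac12$-inverse strongly monotone.

We take from [13] only the facts that give the statements a meaning. The resolvent $J_r$ is single-valued and defined on all of $H$, with $v=J_ry$ if and only if $(y-v)/r\in Bv$. The set $\mathcal F$ is closed and convex, being the common fixed point set of the nonexpansive mappings $S$ and $J_\alpha(I-\alpha A)$ on $C$. Thus each $x\in H$ has a unique nearest point $P_{\mathcal F}x$ in $\mathcal F$. In a Hilbert space this is also the "generalized projection" of [1].

We shall use the identity

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2 \tag{2.1}$$

and two well-known observations.

**Lemma 2.1.** *$A$ takes a single value $w$ on $\mathcal F$, and $-w\in Bz$ for every $z\in\mathcal F$.*

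**Proof.** For $z,z'\in\mathcal F$ we have $-Az\in Bz$ and $-Az'\in Bz'$. Monotonicity of $B$ gives $0\ge\langle Az-Az',z-z'\rangle\ge\alpha\|Az-Az'\|^2$. □

**Lemma 2.2.** *Let $M$ be one of $A$, $I-S$ and $B$. If $z_n\rightharpoonup z$, $m_n\in Mz_n$ and $m_n\to m$, then $m\in Mz$.*

**Proof.** Since $C$ is weakly closed, $z\in C$. The first two mappings are $\kappa$-inverse strongly monotone for some $\kappa$, so $\kappa\|m_n-Mz\|^2\le\langle m_n-Mz,z_n-z\rangle\to0$. For $M=B$, pass to the limit in $\langle m_n-\xi,z_n-\eta\rangle\ge0$, where $\xi\in B\eta$, and use maximality. □

## 3. Main results

We treat (1.2) and its modification together.

**Theorem 3.1.** *Let $C,A,B,S$ and $\mathcal F\neq\emptyset$ be as in Section 1, and let $w$ be the value of $A$ on $\mathcal F$. Let $\lambda_n\in[a,b]\subset(0,2\alpha)$ and $\alpha_n,\beta_n\in(0,1)$ satisfy*

$$\alpha_n\to0,\qquad \liminf\beta_n>0,\qquad \sum(1-\beta_n)\alpha_n=\infty. \tag{3.1}$$

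*For $u\in H$ and $x_0\in C$, define*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)SJ_{r_n}\big(\alpha_nu+(1-\alpha_n)(x_n-\lambda_nAx_n)\big).$$

*Then $x_n\to p$ in each of the following situations:*

*(a) $r_n=\lambda_n$, and $p=P_{\mathcal F}(u+\lambda w)$ for every cluster point $\lambda$ of $\{\lambda_n\}$;*

*(b) $r_n=(1-\alpha_n)\lambda_n$, and $p=P_{\mathcal F}u$.*

**Proof.** Put $u_n=u+\lambda_nw$ in (a) and $u_n=u$ in (b). Set

$$g_n=x_n-\lambda_n(Ax_n-w),\qquad y_n=\alpha_nu_n+(1-\alpha_n)g_n,\qquad v_n=J_{r_n}(y_n-r_nw).$$

In both situations $y_n-r_nw=\alpha_nu+(1-\alpha_n)(x_n-\lambda_nAx_n)$. Hence $x_{n+1}=\beta_nx_n+(1-\beta_n)Sv_n$, and

$$\frac{y_n-v_n}{r_n}-w\in Bv_n. \tag{3.2}$$

As $-w\in Bp$, monotonicity gives $\langle y_n-v_n,v_n-p\rangle\ge0$. We now have

$$
\begin{aligned}
\|x_{n+1}-p\|^2&\le\beta_n\|x_n-p\|^2+(1-\beta_n)\big(\|v_n-p\|^2-\beta_n\|x_n-Sv_n\|^2\big),\\
\|v_n-p\|^2&\le\|y_n-p\|^2-\|y_n-v_n\|^2,\\
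\|y_n-p\|^2&=(1-\alpha_n)\|g_n-p\|^2+\alpha_n\big(\|u_n-p\|^2-(1-\alpha_n)\|u_n-g_n\|^2\big),\\
\|g_n-p\|^2&\le\|x_n-p\|^2-\lambda_n(2\alpha-\lambda_n)\|Ax_n-w\|^2.
\end{aligned}
$$

The first line uses (2.1) and $\|Sv_n-p\|\le\|v_n-p\|$, and the third is (2.1). The second and fourth follow by expanding squares, using respectively the inner product inequality above and the inverse strong monotonicity of $A$ with $Ap=w$. Substitute each line into the preceding one. With $\gamma_n=(1-\beta_n)\alpha_n$, the result is

$$\|x_{n+1}-p\|^2\le(1-\gamma_n)\|x_n-p\|^2+\gamma_n\big(\|u_n-p\|^2-E_n\big), \tag{3.3}$$

where

$$E_n=(1-\alpha_n)\|u_n-g_n\|^2+\frac{\beta_n\|x_n-Sv_n\|^2+\|y_n-v_n\|^2+(1-\alpha_n)\lambda_n(2\alpha-\lambda_n)\|Ax_n-w\|^2}{\alpha_n}.$$

Fix $\varepsilon>0$. We claim that $\|u_n-p\|^2-E_n\le\varepsilon$ for all large $n$. Otherwise $E_n<\|u_n-p\|^2-\varepsilon$ along a subsequence, to which we restrict attention. There $E_n$ is bounded. By (3.1) and $\lambda_n\in[a,b]$, it follows that $g_n$ is bounded and

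$$x_n-Sv_n\to0,\qquad y_n-v_n\to0,\qquad Ax_n\to w.$$

Pass to a further subsequence on which $\lambda_n$ converges and $g_n\rightharpoonup z$. Then $u_n\to\bar u$ for some $\bar u$ with $P_{\mathcal F}\bar u=p$. The differences $x_n-g_n=\lambda_n(Ax_n-w)$ and $y_n-g_n=\alpha_n(u_n-g_n)$ tend to $0$. Hence $x_n\rightharpoonup z$, $v_n\rightharpoonup z$ and $v_n-Sv_n\to0$. Lemma 2.2 gives $Az=w$, $Sz=z$ and, by (3.2) and $\liminf r_n\ge a$, also $-w\in Bz$. Thus $z\in\mathcal F$. But weak lower semicontinuity of the norm yields

$$\|\bar u-z\|^2\le\liminf E_n\le\|\bar u-p\|^2-\varepsilon,$$

contradicting $p=P_{\mathcal F}\bar u$. The claim follows.

By the claim and (3.3), there is an $N$ such that $\|x_{n+1}-p\|^2-\varepsilon\le(1-\gamma_n)(\|x_n-p\|^2-\varepsilon)$ for $n\ge N$. Since $\sum\gamma_n=\infty$,

$$\|x_{n+1}-p\|^2-\varepsilon\le\|x_N-p\|^2\prod_{k=N}^{n}(1-\gamma_k)\longrightarrow0.$$

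As $\varepsilon$ was arbitrary, $x_n\to p$. □

**Remark 3.2.** Admissible parameters satisfy (3.1). The divergence condition in (3.1) cannot be omitted: for $C=H$, $A=B=0$ and $S=I$ we have $x_{n+1}-u=(1-\gamma_n)(x_n-u)$, so convergence to $u$ from $x_0\neq u$ forces $\sum\gamma_n=\infty$. The misprinted form of (ii), which requires only $0<\liminf\beta_n<1$, does not ensure this divergence. Whenever the series does diverge, Theorem 3.1 applies under that reading too.

We can now say exactly for which data the assertion of [1] is valid.

**Corollary 3.3.** *Fix $C,A,B,S$ as above and $[a,b]\subset(0,2\alpha)$.*

*(1) Given $u,x_0\in C$, the sequence (1.2) converges to $P_{\mathcal F}u$ for all admissible parameters if and only if $P_{\mathcal F}(u+\lambda w)=P_{\mathcal F}u$ for all $\lambda\in[a,b]$.*

*(2) This holds for every $u\in C$ if and only if $\langle w,\cdot\rangle$ is constant on $\mathcal F$.*

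**Proof.** (1) Sufficiency is Theorem 3.1(a). For necessity, apply the same result with $\lambda_n\equiv\lambda$.

(2) If $\langle w,\cdot\rangle$ is constant on $\mathcal F$, then $\|u+\lambda w-z\|^2-\|u-z\|^2$ does not depend on $z\in\mathcal F$, so the two projections agree. Conversely, take $u=z\in\mathcal F$. The equality $P_{\mathcal F}(z+aw)=z$ means that $\langle w,z'-z\rangle\le0$ for all $z'\in\mathcal F$. Interchanging $z$ and $z'$ gives equality. □

If $\{\lambda_n\}$ has cluster points giving different projections in Theorem 3.1(a), we make no convergence claim for (1.2). The second part of the following example shows that divergence can then occur.

**Example 3.4.** Let $H=C=\mathbb R$, $S=I$, $Ax=1$ and $Bx=\{-1\}$. Then $A$ is $2$-inverse strongly monotone, $B$ is maximal monotone, $J_\lambda x=x+\lambda$ and $\mathcal F=\mathbb R$. Take $u=x_0=0$, $\beta_n=\frac12$ and $\alpha_n=\frac2{n+3}$. The iteration (1.2) becomes $(n+3)x_{n+1}=(n+2)x_n+\lambda_n$, so

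$$x_n=\frac1{n+2}\sum_{k=0}^{n-1}\lambda_k.$$

For the admissible choice $\lambda_n\equiv1$ we obtain $x_n\to1$, whereas $P_{\mathcal F}u=0$.

The choice $\lambda_n=2+\sin\log(n+1)\in[1,3]$ is also admissible. Comparing the sum with an integral gives

$$x_n=2+\tfrac12(\sin\log n-\cos\log n)+o(1),$$

which has no limit.

**Remark 3.5.** The error in [1] lies in its formula (3.2), which states that $z=J_{\lambda_n}(z-(1-\alpha_n)\lambda_nAz)$ for $z\in\mathcal F$. In Example 3.4 the right side equals $z+\alpha_n\lambda_n$. The formula becomes correct with $J_{(1-\alpha_n)\lambda_n}$, which is the modification in Theorem 3.1(b). Since the example has $S=I$, it also contradicts [1, Corollary 3.3], a statement attributed there to [3].

## 4. Applications

Both applications in [1] remain true, and they need no condition on consecutive step sizes. Throughout this section, $\alpha_n,\beta_n\in(0,1)$ satisfy (3.1), and $u,x_0\in C$. We write $F(S)$ for the fixed point set of $S$.

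Let $VI(C,A)$ be the set of $z\in C$ such that $\langle Az,y-z\rangle\ge0$ for all $y\in C$.

**Theorem 4.1.** *Suppose that $\mathcal F=F(S)\cap VI(C,A)\neq\emptyset$ and $\lambda_n\in[a,b]\subset(0,2\alpha)$. Then the sequence*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)SP_C\big(\alpha_nu+(1-\alpha_n)(x_n-\lambda_nAx_n)\big)$$

*converges strongly to $P_{\mathcal F}u$.*

**Proof.** Let $B$ be the normal cone operator of $C$. It is maximal monotone, $(A+B)^{-1}0=VI(C,A)$, and $J_r=P_C$ for every $r>0$. Apply Theorem 3.1(b). □

Next, let $G:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$,

$$G(x,x)=0,\qquad G(x,y)+G(y,x)\le0,\qquad \limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y),$$

and let each $G(x,\cdot)$ be convex and lower semicontinuous. Write $EP(G)$ for the set of $z\in C$ with $G(z,y)\ge0$ for all $y\in C$. By [2], there is a maximal monotone operator $B_G$ with domain in $C$ and zero set $EP(G)$ whose resolvent $T_r$ sends $x\in H$ to the unique $z\in C$ satisfying

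$$G(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\qquad(y\in C).$$

**Theorem 4.2.** *Suppose that $\mathcal F=F(S)\cap EP(G)\neq\emptyset$ and $r_n\in[a,b]\subset(0,\infty)$. Then the sequence*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)ST_{r_n}\big(\alpha_nu+(1-\alpha_n)x_n\big)$$

*converges strongly to $P_{\mathcal F}u$.*

**Proof.** Apply Theorem 3.1(a) with $B=B_G$, $A=0$, $\alpha=b$ and $\lambda_n=r_n$. Here $w=0$. □
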